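# The oracle complexity of weighted factors with matroid constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let a valuated matroid of rank $f(v)$ be given by an oracle on the edges at each vertex $v$ of a graph with $m$ edges. We seek a maximum-weight edge set that is a base at every vertex. This form of the matchoid problem contains weighted nonbipartite matching, weighted matroid intersection, and weighted independent even factors in odd-cycle-symmetric weighted digraphs. In general it requires exponentially many oracle calls.

We determine its oracle complexity for every graph and every $f$, up to a logarithmic factor in the exponent. For a polynomially computable parameter $k$, we prove that $m^{O(k+1)}$ calls suffice, however many matroids there are, and that $2^k/3$ calls are necessary when $k\ge1$. If the ranks are not prescribed, the complexity is $2^{\Theta(\tau)}$ up to a polynomial factor, where $\tau$ is the largest number of edge-disjoint odd closed trails through one vertex. These bounds count oracle calls only.

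We also solve weighted linear matroid parity with an additional oracle valuated matroid on a set of terminals, for integer weights. The running time is polynomial when the rank of that matroid is within a constant of the smallest or largest feasible number of terminals.

**Keywords:** Matchoid, Independent even factor, Valuated matroid, Matroid parity, Oracle complexity

**Mathematics Subject Classification:** 90C27, 05C70, 05B35

## 1 Introduction

Nonbipartite matching and matroid intersection have two kinds of common generalizations. The first kind includes the matchoid problem, proposed by Edmonds and studied by Jenkyns [7], and matroid parity. These need exponentially many oracle calls for general matroids [8, 12], so algorithms for them restrict the matroids. Iwata and Kobayashi [6] solved weighted parity for linearly represented matroids. Kazda, Kolmogorov and Rolínek [9] solved the feasibility problem in which every vertex carries an explicitly listed even delta-matroid. For weighted systems of this type, Mömke [13] recently obtained optimality certificates consisting of parity inequalities.

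The second kind admits arbitrary matroids and restricts where they are attached. It includes the independent path-matchings and independent even factors of Cunningham and Geelen [2, 3]. Takazawa [15] gave a primal-dual algorithm and a dual integrality theorem for weighted independent even factors in odd-cycle-symmetric weighted digraphs. In that model there are exactly two matroids, one on the tails of the edges and one on the heads.

This leaves a basic question: in which positions of a nonbipartite structure can arbitrary matroids be placed, and how many of them?

Our first contribution answers this question in terms of oracle calls. We put a valuated matroid of rank $f(v)$ at every vertex $v$ of a graph. Release the degree constraint at one vertex and keep all the others. The vertex is difficult if its degree can then move far both below and above $f(v)$. Theorem 3 shows that this is the only obstruction. Its exponent depends on the worst single vertex, and the difficulties at different vertices do not accumulate. Theorem 4 gives the corresponding classification of graphs when the ranks are free. Matching, matroid intersection and independent even factors all have parameter zero.

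The lower bounds embed the construction of Lovász and of Jensen and Korte. For the upper bound, Tutte's factor theorem [16] surrounds each vertex by an almost bipartite region. Different regions may cross, and each depends on the optima of the components outside it. We resolve this circular dependence by introducing the matroids one at a time.

Our second contribution is an algorithm that replaces the graph by any weighted linear matroid parity instance, with one oracle valuated matroid on its terminals (Theorem 6). Its running time is polynomial when the analogous parameter is bounded. It calls the algorithms for weighted linear matroid parity [6] and valuated matroid intersection [14], and the case of parameter zero already contains both problems.

Two questions remain open. The exponents in Theorem 3 differ by a factor of order $\log m$. Also, in that theorem we bound the computation between oracle calls by a polynomial only when boundedly many vertices have rank at least two.

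Section 2 defines the problems and states the results, and Section 3 prepares the tools. Sections 4 and 5 describe the two algorithms.

## 2 Definitions

### 2.1 Basic notations

Let $G=(V,E)$ be a graph with $m\ge2$ edges, without loops or isolated vertices. Parallel edges are allowed. For $U\subseteq V$, let $E[U]$ and $\delta(U)$ be the sets of edges with two ends and with exactly one end in $U$, respectively. Write $d_F(v)=|F\cap\delta(v)|$. An *$f$-factor* is a set $F\subseteq E$ with $d_F=f$. Symmetric difference is denoted by $\triangle$.

A function $\omega:2^T\to\mathbf R\cup\{-\infty\}$, not identically $-\infty$, is an *even valuation* if it has the following property. For all $X,Y$ of finite value and $u\in X\triangle Y$, there is $w\in (X\triangle Y)\setminus\{u\}$ with
$$\omega(X)+\omega(Y)\le\omega(X\triangle\{u,w\})+\omega(Y\triangle\{u,w\}).\tag{1}$$
If all sets of finite value have size $r$, then $\omega$ is a *valuated matroid* of rank $r$ [4], and these sets are its *bases*. Its *dual* is $X\mapsto\omega(T\setminus X)$. An ordinary matroid with linear weights is a special case.

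A valuated matroid is given by an evaluation oracle together with one base. For an ordinary matroid, an independence oracle provides both.

### 2.2 Problem definition

**Problem 1 (WMFP).** Let $G$ have an $f$-factor. For each $v\in V$, let $\omega_v$ be a valuated matroid of rank $f(v)$ on $\delta(v)$. The *weighted matroidal factor problem* is to find $F\subseteq E$ maximizing $\sum_v\omega_v(F\cap\delta(v))$, or to report that the maximum is $-\infty$.

*Weighted matching.* The case $f\equiv1$ is the weighted perfect matching problem.

*Weighted matroid intersection.* The case $|V|=2$ is valuated matroid intersection.

*Weighted independent even factors.* Consider an odd-cycle-symmetric weighted digraph on a vertex set $W$. Record the maximum weight of an even factor as a function of its set of tails and the complement of its set of heads. This function is a valuated matroid on two copies of $W$ (see [11, 15]). Put it at a central vertex, and join that vertex by the two copies to two further vertices. Give the first of these the rank-$s$ truncation of the matroid on tails. Give the second the dual of the rank-$s$ truncation of the matroid on heads. The resulting WMFP is the weighted independent even factor problem for size $s$.

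**Definition 2.** Consider the sets $F\subseteq E$ with $d_F(u)=f(u)$ for all $u\ne v$. They satisfy $d_F(v)\equiv f(v)\pmod 2$. Write the smallest and largest values of $d_F(v)$ as
$$f(v)-2a_v\qquad\text{and}\qquad f(v)+2b_v .$$
The *freedom* of $(G,f)$ is $k=\max_v\min\{a_v,b_v\}$.

The freedom can be computed by weighted matching. It is zero if $G$ is bipartite or $f\le1$, which covers the three cases above.

The freedom can also vanish when a vertex of large rank lies on many odd cycles. For example, join a vertex $v$ of rank $s$ to each of $s$ disjoint odd cycles by any positive number of edges, and let $f=1$ on the cycles. Every cycle needs an edge to $v$, so $a_v=0$.

All lower bounds below hold for randomized algorithms with error probability at most $1/3$. They hold already for deciding feasibility with ordinary matroids given by independence oracles.

**Theorem 3.** *Let $(G,f)$ have freedom $k$.*

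- (i) *The WMFP can be solved deterministically with $m^{O(k+1)}$ oracle calls.*
- (ii) *For every $v$ with $a_v,b_v\ge1$, it requires at least $\frac13\binom{a_v+b_v}{a_v}$ calls. In particular, it requires at least $2^k/3$ calls if $k\ge1$.*
- (iii) *If $p$ vertices have $f(v)\ge2$, it can be solved with $m^{O((k+1)p+1)}$ oracle calls and arithmetic operations in total.*

Let $\tau(G)$ be the maximum number of edge-disjoint closed trails of odd length that pass through a common vertex.

**Theorem 4.** *Let $\tau=\tau(G)$. For every $f$, the WMFP on $G$ can be solved with $8^\tau m^{O(1)}$ oracle calls. If $\tau\ge2$, then for some $f$ it requires at least $2^\tau/(3\tau+3)$ calls.*

In the second problem, the structure around the oracle matroid is given by linear algebra.

**Problem 5.** We are given a family of vectors in $\mathbf K^d$, where $\mathbf K$ is a field. The family is divided into a set $T$ of $n$ *terminals* and a collection of pairs, called *lines*, with integer weights. For $X\subseteq T$, let $\omega(X)$ be the maximum weight of a set of lines that forms a basis of $\mathbf K^d$ together with $X$, or $-\infty$ if there is none. Given an integer-valued valuated matroid $\nu$ of rank $r$ on $T$, maximize $\omega(X)+\nu(X)$.

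Let $r_0$ and $r_1$ be the smallest and largest sizes of a set on which $\omega$ is finite. The problem is infeasible unless these exist, $r_0\le r\le r_1$, and $r\equiv r_0\pmod 2$. Assume these conditions, and let $N\ge2$ be a given bound on the absolute values of $\omega$ and $\nu$ where they are finite.

**Theorem 6.** *Let $\ell=\frac12\min\{r-r_0,\,r_1-r\}$. Problem 5 can be solved deterministically in time $(n+1)^{2\ell}$ times a polynomial in the number of vectors, $d$ and $\log N$. Oracle calls and field operations count as single steps.*

## 3 Preliminaries for the algorithms

### 3.1 Operations on valuations

**Theorem 7 (Murota [14]).** *Let two valuated matroids, with values in a totally ordered abelian group, be given on the two sides of a weighted bipartite graph. Among the matchings that join a base to a base, one maximizing its weight plus the two valuations can be found with polynomially many oracle calls and group operations. Nonexistence can be detected within the same bound.*

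In particular, the sum of two valuated matroids can be maximized.

Even valuations are the M-concave functions on constant-parity jump systems contained in the unit cube. Kobayashi, Murota and Tanaka [10] proved that M-concave functions on such jump systems are closed under the convolution
$$(g,h)\longmapsto\bigl(z\mapsto\max\{g(x)+h(y)\mid x+y=z\}\bigr).$$
They are plainly closed under renaming or negating coordinates and under adding linear functions. They are also closed under restriction to a box that meets the domain.

Convolving with the edges of a weighted bipartite graph shows that *induction* preserves even valuations. Here the induced function is
$$Y\longmapsto\max\{\omega(X)+\text{weight of }M\mid M\text{ is a perfect matching between }X\text{ and }Y\}.$$
Similarly, convolving the negated bases of a linear matroid with the lines shows that $\omega$ in Problem 5 is an even valuation.

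For $\Lambda>0$, a special case of induction is
$$\bar\omega(Y)=\max\{\omega(X)-\Lambda|X\setminus Y|\;\mid\;|X|=|Y|\}.\tag{2}$$

In the WMFP we apply (2) to each $\omega_v$ with $\Lambda$ infinitely large, and we break ties by the characteristic vector $\chi_Y\in\mathbf R^E$. Formally, the new value of an $f(v)$-subset $Y$ of $\delta(v)$ is
$$\Bigl(\max_{X\text{ base}}\bigl(-|X\setminus Y|,\ \omega_v(X)\bigr),\ \chi_Y\Bigr)\in\mathbf R^{2+m},$$
with the lexicographic order. Inequality (1) holds because it holds for every large real $\Lambda$. Each new value takes polynomially many oracle calls by Theorem 7.

The original problem is feasible exactly when the new optimum has first coordinate zero, and in that case the new optimum solves it. We therefore assume from now on:

(A) Each $\omega_v$ is finite on all $f(v)$-subsets. For each $U\subseteq V$, distinct subsets of $E[U]\cup\delta(U)$ with degrees $f$ on $U$ have distinct values of $\sum_{u\in U}\omega_u$.

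### 3.2 Tutte pairs

Let $S^+,S^-\subseteq V$ be disjoint, and put $R=S^+\cup S^-$. We identify a component $L$ of $G-R$ with its vertex set. Let $\varepsilon_L\in\{0,1\}$ be the parity of $f(L)$ plus the number of edges between $L$ and $S^-$. Call $L$ *odd* if $\varepsilon_L=1$. Define
$$\Delta_f(S^+,S^-)=f(S^+)-f(S^-)+\sum_{u\in S^-}d_{G-S^+}(u)-\sum_L\varepsilon_L .$$
Tutte's theorem [16] states that an $f$-factor exists if and only if $\Delta_f(S^+,S^-)\ge0$ for all such pairs. This remains true when $f$ has a negative entry at some $v$, as the pair $(\{v\},\emptyset)$ shows.

An edge that meets $R$ is of one of three kinds:

- a *crossing* edge joins $S^+$ to $S^-$;
- an *inner* edge lies within $S^+$ or within $S^-$;
- a *boundary* edge leaves $R$.

An inner or boundary edge *deviates* in $F$ if it meets $S^+$ and belongs to $F$, or if it meets $S^-$ and does not belong to $F$. Let $\iota(F)$ be the number of deviating inner edges, and let $\beta_L(F)$ be the number of deviating edges in $\delta(L)$.

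For an $f$-factor $F$, express $f(S^+)-f(S^-)$ by the degrees of $F$. The crossing edges cancel, and we obtain
$$\Delta_f(S^+,S^-)=2\iota(F)+\sum_L\bigl(\beta_L(F)-\varepsilon_L\bigr).\tag{3}$$
Since $|F\cap\delta(L)|\equiv f(L)\pmod2$, every summand is even and nonnegative.

**Proposition 8.** *For each $v$ there is a pair with $v\in S^+$ and $\Delta_f\le2a_v$. There is also a pair with $v\in S^-$ and $\Delta_f\le2b_v$.*

*Proof.* Obtain $f'$ by decreasing $f(v)$ by $2a_v+2$. There is no $f'$-factor, so some pair has $\Delta_{f'}<0\le\Delta_f$. The odd components are the same for $f$ and $f'$. Hence $v\in S^+$ and $\Delta_f=\Delta_{f'}+2a_v+2\le2a_v+1$. By (3), $\Delta_f$ is even, which proves the first statement. For the second, increase $f(v)$ by $2b_v+2$ instead. $\square$

For each $v$, fix a pair with $\Delta_f\le2k$ whose union $R_v$ contains $v$. Let $\mathcal K$ consist of $V$ and all components of the graphs $G-R_v$. For $K\in\mathcal K$, a *pattern* of $K$ is a set $F\cap\delta(K)$, where $F$ is an $f$-factor.

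By (3), an $f$-factor has at most $2k+1$ deviating edges on the boundary of a component. This gives the following.

**Proposition 9.** *Each $K\in\mathcal K$ has at most $(m+1)^{2k+1}$ patterns. Any two of them differ in at most $4k+2$ edges.*

### 3.3 Local problems

A *local problem* at $v$ asks for a set $H$ of edges meeting $R_v$, with degrees $f$ on $R_v$. It is specified as follows.

- Some odd components of $G-R_v$ are declared *priced*. Exactly one boundary edge of each priced component must deviate, and each of these boundary edges has a price.
- Membership in $H$ is prescribed for all inner edges and for the boundary edges of all other components. It may also be prescribed for further edges.

The objective is $\sum_{u\in R_v}\omega_u(H\cap\delta(u))$ plus the prices of the deviating priced edges.

**Proposition 10.** *A local problem can be solved, or found infeasible, with polynomially many oracle calls and operations.*

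*Proof.* Take the pairs $(u,e)$ with $u\in R_v$ and $e\in\delta(u)$ as a ground set. Select $(u,e)$ if $u\in S^+$ and $e\in H$, or if $u\in S^-$ and $e\notin H$. The first term of the objective becomes the direct sum of the $\omega_u$ for $u\in S^+$ and their duals for $u\in S^-$.

Exactly one pair must be selected for each crossing edge, and exactly one for each priced component. The prescriptions fix certain pairs. These conditions are either contradictory or define the bases of a partition matroid, on which the prices are linear. Theorem 7 now applies. $\square$

## 4 Algorithm description

Number the vertices $v_1,\dots,v_{|V|}$. In *stage $i$*, the vertices $v_1,\dots,v_i$ carry their given valuations. Every other vertex $u$ carries the known valuation $Y\mapsto(0,0,\chi_Y)$ on its $f(u)$-subsets. Property (A) holds in each stage.

Let $K\in\mathcal K$ and let $P$ be a pattern of $K$. Consider the subsets of $E[K]\cup\delta(K)$ that have degrees $f$ on $K$ and meet $\delta(K)$ in $P$. Let $\mathrm{opt}_i(K,P)$ be the one that maximizes the sum of the stage-$i$ valuations over $K$.

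A *guess* at $v$ consists of a family $\mathcal E$ of at most $5k+3$ components of $G-R_v$ and a set $D$ of at most $7k+3$ edges.

**Algorithm WMF**

**Input.** An instance of the WMFP satisfying (A).

**Output.** An optimal $f$-factor.

**Step 1.** Compute all $\mathrm{opt}_0(K,P)$ and their values. This needs no oracle call. Set $i=1$.

**Step 2.** For every $K\in\mathcal K$, every pattern $P$ of $K$, every vertex $v$ and every guess $(\mathcal E,D)$ at $v$, solve the following local problem for stage $i$.

- (a) Among the inner edges and the boundary edges of members of $\mathcal E$, exactly those in $D$ deviate.
- (b) No boundary edge of an even component outside $\mathcal E$ deviates.
- (c) The edges of $\delta(K)$ that meet $R_v$ are prescribed according to $P$.
- (d) Every odd component $L\notin\mathcal E$ is priced. For $e\in\delta(L)$, let $P_e$ be the subset of $\delta(L)$ in which $e$ alone deviates. Allow $e$ to deviate only if $P_e$ is a pattern of $L$ and $\mathrm{opt}_{i-1}(L,P_e)$ agrees with $P$ on $\delta(K)\cap E[L]$. The price of $e$ is then the value of $\mathrm{opt}_{i-1}(L,P_e)$.

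If the local problem has an optimal solution $H$, *record* $H\cap\delta(v)$ and its stage-$i$ value at $v$.

**Step 3.** For every $(K,P)$, search through the candidates for $\mathrm{opt}_i(K,P)$ whose edge sets at all vertices of $K$ were recorded in this stage. Store the best one as $\mathrm{opt}_i(K,P)$. This needs no oracle call.

**Step 4.** If $i=|V|$, return $\mathrm{opt}_i(V,\emptyset)$. Otherwise increase $i$ by one and go to Step 2.

### 4.1 Steps 2 and 3: validity

The set $K$ may cut through $R_v$ and through many components of $G-R_v$. The next proof shows that only $O(k+1)$ of these components need special treatment.

**Proposition 11.** *Suppose that the sets stored for stage $i-1$ are correct. Let $F$ be the best $f$-factor of stage $i$ subject to $F\cap\delta(K)=P$. Then Step 2 records $F\cap\delta(v)$ for every $v$.*

*Proof.* Fix $v$. Let $\mathcal E$ consist of the components $L$ of $G-R_v$ that satisfy at least one of the following conditions:

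1. $v_i\in L$;
2. $\beta_L(F)>\varepsilon_L$;
3. the restriction of $F$ to $E[L]\cup\delta(L)$ differs from $\mathrm{opt}_i(L,F\cap\delta(L))$.

At most one component satisfies condition 1. By (3), at most $k$ components satisfy condition 2.

Suppose that $L$ satisfies condition 3. Replacing $F$ inside $L$ by $\mathrm{opt}_i(L,F\cap\delta(L))$ gives a better $f$-factor. By the choice of $F$, this replacement must change an edge of $\delta(K)\cap E[L]$. The replacements in different components can be made simultaneously, and the result is again an $f$-factor. By Proposition 9, at most $4k+2$ components satisfy condition 3.

Thus $|\mathcal E|\le5k+3$. Let $D$ be the set of edges that deviate in $F$ among those mentioned in (a). By (3), $|D|\le2k+|\mathcal E|\le7k+3$. Hence $(\mathcal E,D)$ is a guess.

A component outside $\mathcal E$ does not contain $v_i$, so its optima and their values are the same in stages $i-1$ and $i$. Such a component also fails conditions 2 and 3. Therefore the edges of $F$ that meet $R_v$ form a feasible solution of the local problem for this guess.

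Conversely, let $H$ be any feasible solution of this local problem. Complete $H$ inside each priced component by the optimum named in (d), and inside every other component by $F$. The result is an $f$-factor. It meets $\delta(K)$ in $P$, by (c) and (d). Its value is the local objective of $H$ plus a constant independent of $H$.

Applied to the solution obtained from $F$, this completion returns $F$. Since $F$ is the unique best $f$-factor with pattern $P$, that solution is the unique local optimum. $\square$

The restriction of $F$ to $E[K]\cup\delta(K)$ is $\mathrm{opt}_i(K,P)$. Proposition 11 shows that Step 3 examines it, so the algorithm is correct by induction on $i$.

### 4.2 Complexity analysis

There are $|V|\le2m$ stages, and $|\mathcal K|\le|V|^2+1$. The numbers of patterns and of guesses are $m^{O(k+1)}$. By Proposition 10, the algorithm makes $m^{O(k+1)}$ oracle calls. This proves Theorem 3(i).

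For Theorem 3(iii), we use recursion on $p$ in place of the exhaustive search. If $p=0$, the problem is weighted perfect matching on the vertices with $f=1$ [5].

Otherwise choose $v$ with $f(v)\ge2$. List the patterns of every component $L$ of $G-R_v$, by testing each choice of at most $2k+1$ deviating edges with an $f$-factor algorithm. For each pattern, find the optimum inside $L$ recursively.

Each subproblem has at most $p-1$ vertices of rank at least two. Its freedom is at most $k$. Indeed, an edge set inside $L$ with one degree released extends to $G$ by means of an $f$-factor with the given pattern.

Now enumerate the deviating inner edges, the at most $k$ components with $\beta_L>\varepsilon_L$, and the patterns of those components. Price the remaining odd components by their optima, and allow no deviation at the remaining even ones. One of these $m^{O(k+1)}$ local problems yields the optimal factor. Each of the $p$ levels of recursion multiplies the work by $m^{O(k+1)}$, which proves Theorem 3(iii).

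### 4.3 Proof for Theorem 3(ii)

Write $a=a_v$ and $s=a_v+b_v$. Let $F^-$ and $F^+$ attain the smallest and the largest degree at $v$ in Definition 2.

At every $u\ne v$, pair the edges of $F^-\setminus F^+$ with those of $F^+\setminus F^-$. This decomposes $F^-\triangle F^+$ into alternating trails from $v$ to $v$ and closed alternating trails that avoid $v$. Since $d_{F^+}(v)-d_{F^-}(v)=2s$, at least $s$ of the former have both end edges in $F^+$. Choose $s$ such trails.

We define a matroid at each vertex. Every edge outside the chosen trails is a coloop at both of its ends if it belongs to $F^-$, and a loop otherwise. At $u\ne v$, a base must contain exactly one edge from each pair of consecutive trail edges. These matroids have rank $f(u)$. They permit exactly the sets obtained from $F^-$ by switching some of the chosen trails.

The $2s$ end edges at $v$ form $s$ pairs. Let $M_0$ be the matroid on them whose bases are all $2a$-sets other than the unions of $a$ pairs. For each such union $I$, let $M_I$ have $I$ as one additional base. These are the matroids of [8, 12]. The base axiom holds because the excluded sets differ pairwise in at least four elements. Together with the coloops at $v$, they have rank $f(v)$.

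The instance is infeasible with $M_0$ and feasible with every $M_I$. Each oracle query distinguishes $M_0$ from at most one $M_I$. An algorithm with error probability at most $1/3$, when run on $M_0$, must make a query distinguishing $M_I$ with probability at least $1/3$, for every $I$. Summing over the $\binom sa$ sets $I$ gives the bound. $\square$

### 4.4 Proof for Theorem 4

Let $G'$ be obtained from $G$ by doubling every edge, and let $f'=d_E$. One copy $F_0$ of $E$ is an $f'$-factor of $G'$.

Fix $v$, and take a set attaining $a_v$ for $(G',f')$. We may assume that it differs from $F_0$ in at most one copy of each edge. The decomposition of Section 4.3 then gives $a_v$ alternating trails from $v$ to $v$ with both end edges in $F_0$. These are edge-disjoint odd closed trails in $G$, so $a_v\le\tau$.

Apply Proposition 8 to $(G',f')$, and evaluate (3) at $F_0$. We obtain a pair whose union contains $v$ and which satisfies, in $G$,
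$$\#\{\text{inner edges}\}+\sum_L\lfloor|\delta(L)|/2\rfloor\le\tau .$$
This is the certificate for odd closed trails that appears in the work of Churchley, Mohar and Wu [1].

Now let $f$ be arbitrary. If $|\delta(L)|=1$, parity determines whether this edge belongs to an $f$-factor. There are at most $3\tau$ other inner and boundary edges. For each choice on them, solve the local problem without prices and record its edge set at $v$.

By (A), one of these problems records the edge set of the optimal factor at $v$. After doing this for all $v$, exhaustive search finds the optimum without further oracle calls. This proves the upper bound.

For the lower bound, take $\tau$ edge-disjoint odd closed trails through a vertex $v$. Shorten them so that they meet $v$ only at their ends. Let $F$ consist of their edges in even positions. Put $f=d_F$ away from $v$, and $f(v)=2\lfloor\tau/2\rfloor$. Switching trails shows that an $f$-factor exists, that $a_v\ge\lfloor\tau/2\rfloor$, and that $b_v\ge\lceil\tau/2\rceil$. Theorem 3(ii) applies, and $\binom{\tau}{\lfloor\tau/2\rfloor}\ge2^\tau/(\tau+1)$. $\square$

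## 5 Algorithm for linear matroid parity with a matroid constraint

We may assume that $\ell=(r-r_0)/2$. Otherwise, replace $\omega(X)$ by $\omega(T\setminus X)$ and $\nu$ by its dual. The new $\omega$ again has the form in Problem 5. To see this, add a new coordinate with unit vector $e_t$ for each $t\in T$, turn $t$ into a line $\{t,e_t\}$ of weight zero, and take a copy of $e_t$ as the new terminal.

Apply (2) to $\omega$ and $\nu$ with $\Lambda=4N+1$. The original instance is feasible exactly when the new optimum is at least $-2N$. In that case the optimal sets of the two instances coincide.

The instance is now *full*: $\nu$ is finite on all $r$-sets, and $\omega$ is finite exactly on the sets of sizes $r_0,r_0+2,\dots,r_1$. All instances in the recursion below are full, with the same $r_0$ and $r_1$.

A *state* is a pair $(X,B)$ of subsets of $T$ whose *value* $\omega(X)+\nu(B)$ is finite. For a fixed $v\in T$ and $u\ne v$, a state has

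- *type $+u$* if $B\setminus X=\{v,u\}$ and $X\subseteq B$;
- *type $-u$* if $B\setminus X=\{v\}$ and $X\setminus B=\{u\}$.

Let $Y(+u)$ and $Y(-u)$ be the best states of these types, and let $g(+u)$ and $g(-u)$ be their values. For $Y=(X,B)$, write $Y+ab=(X\cup\{a,b\},B)$.

**Algorithm Merge**

**Input.** A full instance $(\omega,\nu)$ on $T$.

**Output.** The maximum of $\omega+\nu$.

**Step 1.** If $r=|T|$, return $\omega(T)+\nu(T)$. If $r=r_0$, solve the instance by Theorem 7 and return its value.

**Step 2.** Multiply $\omega$ and $\nu$ by $2^{2|T|+1}$. Add linear functions to them whose $2|T|$ coefficients are $2^1,\dots,2^{2|T|}$. Every state can now be read off from its value.

**Step 3.** Fix $v\in T$. For every $u\ne v$, compute $Y(+u)$ by a recursive call on $T\setminus\{u,v\}$ with rank $r-2$.

**Step 4.** Consider the pairs of distinct $a,b\ne v$ such that $b$ is in neither set of $Y(+a)$ and $a$ is in neither set of $Y(+b)$. Choose one that maximizes the total value of
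$$Y(+a),\qquad Y(+b),\qquad Y(+a)+ab,\qquad Y(+b)+ab .$$

**Step 5.** Put $\pi(u)=(g(+u)-g(-u))/2$ for $u\in\{a,b\}$, and $\pi=0$ elsewhere. Replace $\omega$ by $\omega+\pi$ and $\nu$ by $\nu-\pi$.

**Step 6.** Solve the following two instances recursively.

- (a) On $T\setminus\{a,b\}$, take $\omega(Z)$ and $\nu(Z\cup\{a,b\})$. The rank is $r-2$.
- (b) Replace $a$ and $b$ by a single element $c$. For $h\in\{\omega,\nu\}$ and $Z\subseteq T\setminus\{a,b\}$, put $h'(Z)=h(Z)$ and $h'(Z\cup\{c\})=\max\{h(Z\cup\{a\}),h(Z\cup\{b\})\}$. The rank is $r$.

Return the larger of the two values, divided by $2^{2|T|+1}$ and rounded down.

In Step 1, the restriction of $\omega$ to the sets of size $r_0$ is a valuated matroid by (1). After Step 1 we have $r_0+2\le r\le|T|-1$, so states of every type exist. The functions in Step 6(b) arise by induction, and hence satisfy (1).

### 5.1 Step 4: choice of the pair

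The following proposition also shows that the values needed in Step 5 are known.

**Proposition 12.** *Step 4 finds a pair, and this pair satisfies*
$$Y(-b)=Y(+a)+ab,\qquad Y(-a)=Y(+b)+ab,$$
$$g(+a)+g(-a)=g(+b)+g(-b).$$

*Proof.* Let $\gamma=\max_u\,(g(+u)+g(-u))$, and call $u$ *extreme* if it attains this maximum. The four states in Step 4 have types $+a$, $+b$, $-b$ and $-a$, so their total value is at most $2\gamma$. It suffices to find a pair attaining $2\gamma$, because the best state of each type is unique.

Let $u$ be extreme, and write $Y(+u)=(X,B)$ and $Y(-u)=(X',B')$. Then $X\triangle X'=B\triangle B'$, and this set contains $u$ but not $v$. Apply (1) at $u$, either to $X,X'$ or to $B,B'$. For some $w\notin\{u,v\}$, we obtain states of types $+w$ and $-w$, in some order, with total value at least $\gamma$. Hence $w$ is extreme, and these states are $Y(+w)$ and $Y(-w)$.

Suppose that $Y(+u)$ becomes $Y(-w)$. An exchange in $\nu$ preserves cardinality and cannot have this effect. So the exchange adds $u,w$ to $X$ and removes them from $X'$. Then $\{u,w\}$ is a pair attaining $2\gamma$.

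Start from an extreme $u_0$, and make exchanges alternately in $\omega$ and in $\nu$. If the case just described never occurs, we obtain a sequence $Y(+u_0),Y(+u_1),\dots$. Let $u_i=u_j$ with $i<j$ be the first repetition. Then $j\ge i+2$. Between these two states, the element $u_{i+1}$ is changed exactly once in each set. Thus $Y(+u_i)\ne Y(+u_j)$, a contradiction. $\square$

### 5.2 Step 6: validity of merging

Instance (b) permits $X$ to use $a$ while $B$ uses $b$, and it forbids using both elements. Instance (a) does not describe common sets of $\omega$ and $\nu$ either. Nevertheless, together they give the correct value.

**Proposition 13.** *The larger of the two optima in Step 6 equals $\max(\omega+\nu)$.*

*Proof.* Consider the states $(X,B)$ that agree outside $\{a,b,v\}$ and have $z=\chi_B(v)-\chi_X(v)\in\{0,1\}$. Let $x_a,x_b$ and $y_a,y_b$ indicate the membership of $a,b$ in $X$ and in $B$, respectively. Let $\Phi(x_a,x_b,y_a,y_b,z)$ be the best value of a state with these five bits.

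The function $\Phi$ is an even valuation. Indeed, negate the coordinates of $\omega$ other than $a,b$, rename $a,b$ in $\nu$, convolve, and restrict to a box.

If $z=1$, parity shows that the state has one of the types $\pm a,\pm b$. After Step 5, the best states of these four types have a common value $g$. By Proposition 12, their bits are exactly the four choices with
$$x_a=x_b,\qquad y_a\ne y_b,\qquad z=1.\tag{4}$$
By uniqueness, every other point with $z=1$ has $\Phi<g$.

Let $q$ maximize $\Phi$ among the points with $z=0$, and let $\mu=\Phi(q)$. Apply (1) to $q$ and a point satisfying (4). Of the two resulting points, one has $z=0$ and the other has $z=1$, and their total value is at least $\mu+g$. Hence the first has value $\mu$ and the second satisfies (4). By parity, there are two cases for $q$.

*Case 1: $x_a=x_b$ and $y_a=y_b$.* Choose a point in (4) whose $x$-bits are opposite to those of $q$, and exchange at $x_a$. The second exchanged bit must be $x_b$, since otherwise both resulting points have unequal $x$-bits. So flipping both $x$-bits of $q$ preserves the value $\mu$. Consequently, $\mu$ is attained with $x=y$, and it is also attained with $x=(0,0)$.

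*Case 2: $x_a\ne x_b$ and $y_a\ne y_b$.* Choose a point in (4) whose $y$-bits are opposite to those of $q$, and exchange at $y_a$. The second exchanged bit must be $y_b$, since otherwise both resulting points have equal $y$-bits. So flipping both $y$-bits of $q$ preserves the value, and $\mu$ is attained with $x=y$.

The points with $z=0$ and $x=y$ describe exactly the states with $X=B$. Therefore $\mu=\max(\omega+\nu)$.

In both cases, $\mu$ is also attained at a point with $z=0$ and $x\ne(1,1)$. Among such points, the one with $x=(0,0)$ and $y=(1,1)$ describes instance (a). The remaining ones of the correct parity describe instance (b). $\square$

### 5.3 Proof for Theorem 6

Correctness follows from Propositions 12 and 13. An optimal set is obtained by applying the perturbation of Step 2 once before the first call and decoding the returned value.

Each call makes at most one recursive call of the same rank, on a smaller ground set. It makes at most $n$ calls with the rank reduced by two. The recursion stops at rank $r_0$, so there are at most $(n+1)^{2\ell}$ calls in total. Its depth is at most $n$, and each level adds $O(n)$ bits to the numbers.

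It remains to evaluate the functions that occur. Each of them is a multiple of the original $\omega$ or $\nu$, induced through a single weighted bipartite graph, possibly with some target elements fixed. This form is preserved by all steps: a linear function changes the edge weights, and merging replaces two target elements by one with the larger edge weights. Hence the functions derived from $\nu$ can be evaluated by Theorem 7.

To evaluate a function derived from $\omega$ at a set $Z$, add a new coordinate with unit vector $e_z$ for each $z\in Z$. Replace the terminals by the lines $\{t,e_z\}$, weighted as in the bipartite graph. The required value is the maximum weight of a basis consisting of lines. The algorithm of Iwata and Kobayashi [6] finds it with polynomially many operations. Evaluating (2) in this way on one set of each size also gives $r_0$ and $r_1$. $\square$

**Remark 14.** The exponent in Theorem 6 is optimal up to a constant factor. The function that is zero on the unions of $n/2$ disjoint pairs, and $-\infty$ elsewhere, has the form in Problem 5. For $r=2\ell\le n/2$ with $\ell\ge1$, the matroids of Section 4.3 force $\frac13\binom{n/2}{\ell}$ oracle calls.
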